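# The Limits of Exact Semi-Definite Programs for Moment Optimization with SOS-Convex Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Jeyakumar and Li reformulated moment problems with Sum-of-Squares (SOS)-convex constraints as exact Semi-Definite Programs (SDPs) when the loss is piecewise SOS-convex. We prove a converse, valid for SDPs of any size in which the moment bounds enter affinely. Suppose that a continuous loss on a convex body of dimension at least two admits an exact SDP for every finite list of SOS-convex constraints of degree at most ten. Then the loss is semi-algebraic and locally convex outside a hypersurface. In particular, a continuously differentiable loss must be convex. Both convexity conclusions fail in dimension one. We also show that the pieces cannot always be assembled into a finite minimum. We construct a continuous loss in three variables that is not a minimum of finitely many convex functions. Yet, for all SOS-convex constraints and all compact projected spectrahedral supports, it admits an exact SDP and, when feasible, an optimal measure with at most four atoms.

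## 1 Introduction

We study the moment problem
$$
\min_{\mu\in\mathcal P_\Omega}\big\{\mathbb E_\mu[g(\omega)] \;:\; \mathbb E_\mu[h_j(\omega)]\le\gamma_j,\ j=1,\dots,J\big\}. \tag{P}
$$
Here $\mathcal P_\Omega$ is the set of probability measures on a compact convex set $\Omega\subset\mathbb R^m$, the loss $g$ is continuous, and $h=(h_1,\dots,h_J)$ is a list of SOS-convex polynomials. The optimal value, as a function of $\gamma$, has epigraph
$$
M(g,h,\Omega)=\operatorname{conv}\{(h(v),g(v)):v\in\Omega\}+\mathbb R_+^{J+1}.
$$
We say that (P) *has an exact SDP* if this set is a projected spectrahedron. In other words, one SDP, with $\gamma$ entering affinely, computes the optimal value for all $\gamma$. We call $g$ *SDP-exact on $\Omega$* if this holds for every finite list $h$ of SOS-convex polynomials.

Exact SDPs for piecewise linear losses with mean and covariance information appear in [4]. Finite convex reformulations for minima of convex functions are given in [9]. Huang, Jeyakumar and Li [11] treat *piecewise SOS-convex* losses $g=\min_{k\le r}\max_{\ell\le L}g^k_\ell$, where each $g^k_\ell$ is SOS-convex, on compact projected spectrahedra. Under regularity conditions they obtain a single SDP and an optimal measure with at most $r$ atoms. For piecewise polynomial losses over Wasserstein balls, the later paper [5] gives a convergent hierarchy of SDPs.

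The outlook of [11] asks about the tractability of wider piecewise classes. Two features of the class in [11] could be dispensable: the convexity of the pieces, and their combination by a finite minimum. We show that the first is necessary and the second is not.

The closest negative results concern convex hulls of polynomial images. Scheiderer [15] proved that every semi-algebraic set of dimension at least two has a polynomial image whose closed convex hull is not a projected spectrahedron. Further examples are due to Fawzi [6] and to Bodirsky, Kummer and Thom [2]. In the language of (P), these constructions prescribe the expectations of many monomials, which amounts to many non-convex constraints. In our setting every constraint is SOS-convex, and the loss is given in advance and may be concave in only one direction.

**Our contributions.**

(i) Let $m\ge2$ and let $\Omega$ have non-empty interior. Suppose $g$ is $C^{10}$ near an interior point where its Hessian has a negative eigenvalue. Then some SOS-convex constraints of degree at most ten, depending on $g$, leave (P) without an exact SDP (Theorem 3.3). Hence SDP-exact losses on such sets are semi-algebraic and piecewise locally convex (Theorem 3.4).

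(ii) For $m\ge3$ we construct a loss that is SDP-exact on every compact projected spectrahedron and is not a finite minimum of convex functions. Four atoms always suffice for an optimal measure (Theorem 4.1).

(iii) On full-dimensional compact projected spectrahedra with $m\ge2$, we characterize SDP-exactness for continuous piecewise linear-quadratic losses and for continuous losses of one linear form (Section 5). In the first class, the SDP-exact losses are precisely those of [11].

For (i) we use the rescaling method of [15, 6]. The role of fractional exponents as an obstruction was discovered in [2]. Our new ingredients are a sextic that is convex in one variable but is not a sum of squares even with fractional powers of that variable, and a way to produce it from any negative curvature. For (ii) we combine two known devices: multiplying constraints by an affine function, as in lift-and-project [13], and encoding a graph in the segments that leave a non-convex set [12, 3]. The new point is that one lift-and-project step can be exact for all convex side constraints when no finite disjunction exists.

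Section 2 prepares the polynomial tools. Sections 3 and 4 prove (i) and (ii). Section 5 gives the applications and Section 6 lists open questions. Appendix A proves two standard facts.

## 2 Non-Negativity without Fractional SOS Representations

A polynomial is *SOS-convex* if its Hessian equals $P^\top P$ for a polynomial matrix $P$. This property is preserved by non-negative combinations and affine substitutions. It holds for convex quadratics and convex univariate polynomials. A *projected spectrahedron* is an affine image of the solution set of a linear matrix inequality. We use basic semi-algebraic geometry [1] and the following known facts.

**Proposition 2.1.**

(a) *Projected spectrahedra are stable under finite products, intersections and sums, affine images and preimages, closures, conic hulls, and convex hulls of finite unions* [17, Section 1].

(b) *The epigraph of an SOS-convex polynomial is a projected spectrahedron. So is the cone of univariate polynomials of bounded degree that are non-negative on a given interval* (see [10, 7]).

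(c) *Convex semi-algebraic subsets of $\mathbb R^2$, and convex hulls of compact semi-algebraic sets of dimension at most one, are projected spectrahedra* [16, Theorems 6.8 and 5.1].

Our obstruction is the sextic
$$
F(a,b)=b^4+(a^2-1)^2(a^2+1-b).
$$
A *fractional polynomial* is a finite sum $\sum_\alpha p_\alpha(a)b^\alpha$, with $\alpha\in\mathbb Q$ and $p_\alpha\in\mathbb R[a]$, regarded as a function on $\mathbb R\times(0,\infty)$.

**Lemma 2.2 (A sextic with no fractional SOS representation).** *The polynomial $F$ is non-negative on $\mathbb R^2$ and is not a sum of squares of fractional polynomials.*

*Proof.* Non-negativity is clear if $b\le a^2+1$. Otherwise $b>1$ and $b>|a^2-1|$, so $F\ge b^4-b^3>0$.

Suppose that $F=\|\sum_\alpha p_\alpha(a)b^\alpha\|^2$ with vectors of polynomials $p_\alpha$. Terms of extreme weighted degree cannot cancel in a sum of squares. Applied to the degree in $b$, this shows that only exponents $0\le\alpha\le2$ occur. If $a$ and $b$ have weights $2$ and $3$, then $F$ has weighted degree $12$. Hence every non-zero $p_\alpha$ satisfies
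$$
2\deg p_\alpha+3\alpha\le6 .
$$
So $p_2$ is a constant unit vector $e$, and $\deg p_\alpha\le1$ for $\alpha>2/3$.

Since $F(\pm1,b)=b^4$, we have $p_\alpha(\pm1)=0$ for all $\alpha<2$. It follows that $p_\alpha=0$ for $2/3<\alpha<2$. Thus
$$
F-b^4=2b^2\,e^\top\rho+\|\rho\|^2,\qquad \rho=\sum_{0\le\alpha\le2/3}p_\alpha(a)b^\alpha .
$$
All exponents of $b$ in $2b^2e^\top\rho$ are at least $2$, while those in $F-b^4$ and $\|\rho\|^2$ are at most $4/3$. Hence $e^\top\rho=0$, and $F-b^4\ge0$ for $b>0$. This is false at $(a,b)=(0,2)$. ∎

**Lemma 2.3 (Limits of sums of squares along a line).** *Let $I$ be an open interval, and let $V$ be a finite-dimensional space of semi-algebraic functions on $I\times(0,\delta)$. The following holds for all but finitely many $\xi\in I$. If $f_\varepsilon$, $0<\varepsilon\le 1$, are sums of squares of elements of $V$, and*
$$
f(a,b)=\lim_{\varepsilon\downarrow0}f_\varepsilon(\xi+\varepsilon a,\varepsilon^5b)
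$$
*exists and is finite on $\mathbb R\times(0,\infty)$, then $f$ is a sum of squares of fractional polynomials.*

*Proof.* Apply Lemma A.2 to a basis of $V$. For all but finitely many $\xi$, the elements of $V$ are given near $(\xi,0)$ by convergent series in $x-\xi$ and $y^{1/N}$. The integer $N$ is common to all of them, and the exponents of $y$ are bounded below.

Give $x-\xi$ weight $1$ and $y$ weight $5$. The lowest-weight part of a non-zero series is a fractional polynomial. Choose a basis $\varphi_1,\dots,\varphi_n$ of our space of series adapted to the filtration by lowest weight. Its lowest-weight parts $\varphi_i^*$, of weights $d_i$, are then linearly independent. As $\varepsilon\downarrow0$, we have the pointwise limit
$$
\Phi_\varepsilon(a,b):=\big(\varepsilon^{-d_i}\varphi_i(\xi+\varepsilon a,\varepsilon^5b)\big)_{i\le n}\longrightarrow\Phi_0(a,b):=\big(\varphi_i^*(a,b)\big)_{i\le n}.
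$$

There are matrices $Q_\varepsilon\succeq0$ with $f_\varepsilon(\xi+\varepsilon a,\varepsilon^5b)=\Phi_\varepsilon^\top Q_\varepsilon\Phi_\varepsilon$ wherever the expansions are valid. Pick $n$ points at which the values of $\Phi_0$ are linearly independent. Let $A_\varepsilon$ have as columns the values of $\Phi_\varepsilon$ at these points. As $\varepsilon\downarrow0$, the positive semi-definite matrix $A_\varepsilon^\top Q_\varepsilon A_\varepsilon$ has bounded diagonal, and $A_\varepsilon$ tends to an invertible matrix. So $Q_\varepsilon$ stays bounded. Any limit point $Q\succeq0$ gives $f=\Phi_0^\top Q\Phi_0$. ∎

Fix linear forms $\ell_1,\dots,\ell_n$ on $\mathbb R^m$ whose $k$-th powers span the forms of degree $k$, for each $1\le k\le10$. The form $W=\sum_i\ell_i^{10}$ is positive definite.

**Lemma 2.4 (Interior SOS-convex polynomials).** *Let $\deg p\le10$ and $\nabla^2p(0)\succ0$. For all large $C$, the polynomial $p+CW$ is an interior point of the SOS-convex cone in the space of polynomials of degree at most ten.*

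*Proof.* Choose $\theta>0$ so that $p-\theta\sum_i\ell_i^2$ has positive definite Hessian at $0$. Every polynomial in a small bounded neighbourhood of $p$ is then a convex quadratic plus
$$
\sum_i\Big(\theta\ell_i^2+\sum_{k=3}^{10}c_{ik}\ell_i^k\Big),
$$
with uniformly bounded coefficients $c_{ik}$. The second derivative of $\theta t^2+\sum_kc_{ik}t^k+Ct^{10}$ is
$$
2\theta+\sum_{k=3}^{10}k(k-1)c_{ik}t^{k-2}+90Ct^8 .
$$
The first term dominates the sum for $|t|\le t_0$, with a uniform $t_0>0$. For large $C$, the last term dominates it for $|t|\ge t_0$. So these univariate polynomials are convex, hence SOS-convex, and the claim follows. ∎

## 3 Exact SDPs Force Piecewise Convexity

We first check that our notion of exactness loses nothing by requiring attainment and boundary values of $\gamma$. Let $\Omega$ be a projected spectrahedron. By Jensen's inequality, the set of feasible bounds is the projected spectrahedron $\Gamma=\{\gamma:h(v)\le\gamma\text{ for some }v\in\Omega\}$.

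Suppose an SDP is jointly affine in $\gamma$ and its variables, as the moment SDP of [11] is, and has infimum $\min(\mathrm P)$ for all $\gamma\in\operatorname{int}\Gamma$. Consider the pairs $(\gamma,\tau)\in\Gamma\times\mathbb R$ for which it has a feasible point of value at most $\tau$. They form a projected spectrahedron with the same interior as $M(g,h,\Omega)$. Its closure is $M(g,h,\Omega)$, so (P) has an exact SDP in our sense.

The next statement is the standard disjunctive sufficient condition. It covers piecewise SOS-convex losses on compact projected spectrahedra.

**Proposition 3.1 (Finite disjunctions).** *If $\operatorname{epi}g=\{(v,\tau):v\in\Omega,\ \tau\ge g(v)\}$ is a finite union of projected spectrahedra $E_k$, then $g$ is SDP-exact on $\Omega$.*

*Proof.* The set $M(g,h,\Omega)$ is the convex hull of the union of the sets $\{(\gamma,\tau):\exists v,\ (v,\tau)\in E_k,\ h(v)\le\gamma\}$. Apply Proposition 2.1. ∎

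**Lemma 3.2 (Semi-algebraicity).** *Suppose $h$ contains $\pm v_1,\dots,\pm v_m$ and $\|v\|^2$, and $M(g,h,\Omega)$ is a projected spectrahedron. Then $\Omega$ and $g$ are semi-algebraic.*

*Proof.* A probability measure with mean $v$ and $\mathbb E\|\omega\|^2\le\|v\|^2$ is the Dirac measure at $v$. So $(v,\tau)\in\operatorname{epi}g$ if and only if $(v,-v,\|v\|^2,\gamma',\tau)\in M(g,h,\Omega)$ for some values $\gamma'$ of the remaining bounds. This condition is semi-algebraic. ∎

**Theorem 3.3 (One concave direction excludes exact SDPs).** *Let $m\ge2$, let $\Omega\subset\mathbb R^m$ be compact and convex, and let $g$ be continuous on $\Omega$. Suppose $g$ is $C^{10}$ near an interior point of $\Omega$ at which $\nabla^2g$ has a negative eigenvalue. Then there is a finite list $h$ of SOS-convex polynomials of degree at most ten such that $M(g,h,\Omega)$ is not a projected spectrahedron.*

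*Proof.* Choose affine coordinates $v=(x,y)\in\mathbb R\times\mathbb R^{m-1}$ in which the point is $0$ and $\partial_x^2g(0)<0$.

**[Cancelling the loss].** For small $\xi$, let $T_\xi$ be the Taylor polynomial of degree nine of $g$ at $v_\xi=(\xi,0)$. For all large $C$,
$$
|g(v)-T_\xi(v)|\le C\,W(v-v_\xi)\qquad\text{for all }v\in\Omega\text{ and all small }\xi .
$$
This follows from Taylor's theorem near $0$ and from boundedness elsewhere. Since $\partial_x^2g(0)<0$, we can fix $\beta>0$ so that $\beta\|y\|^2-T_0$ has positive definite Hessian at $0$. Put
$$
H_\xi(v)=\beta\|y\|^2-T_\xi(v)+C\,W(v-v_\xi).
$$
On $\Omega$ we then have
$$
0\le g+H_\xi\le\beta\|y\|^2+2C\,W(v-v_\xi). \tag{1}
$$

**[Choosing the constraints].** By Lemma 2.4, we may take $C$ so large that $H_0$ is interior to the SOS-convex cone in degree at most ten. Choose a polytope $\Pi$ inside this cone with $H_0\in\operatorname{int}\Pi$. By continuity, $H_\xi\in\operatorname{int}\Pi$ for all $\xi$ in a small open interval $I$ around $0$. Let $h$ consist of the vertices of $\Pi$, the polynomial $y_1^4$, and the polynomials in Lemma 3.2.

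Suppose that $M=M(g,h,\Omega)$ is a projected spectrahedron. By Lemma 3.2, the map $v\mapsto(h(v),g(v))$ on $\Omega$ is semi-algebraic. Let $V$ be the space that Lemma A.1 assigns to this map and to $M$.

If $\lambda\ge0$ and $g+\lambda^\top h\ge0$ on $\Omega$, then $\tau+\lambda^\top\gamma\ge0$ on $M$. So every such function $g+\lambda^\top h$ is a sum of squares of elements of $V$. Restrict $V$ to a rectangle $I\times(0,\delta)$ in the $(x,y_1)$-plane, and fix $\xi\in I$ for which Lemma 2.3 holds.

**[Inserting the sextic].** Write $X=x-\xi$. For $0<\varepsilon\le1$,
$$
\varepsilon^9F\Big(\frac X\varepsilon,\frac{y_1}{\varepsilon^5}\Big)=\varepsilon^{-11}y_1^4+P_\varepsilon,\qquad P_\varepsilon=(X^2-\varepsilon^2)^2(\varepsilon^3X^2+\varepsilon^5-y_1).
$$
The polynomials $P_\varepsilon$ have degree six and uniformly bounded coefficients. So there is $\eta>0$ with $H_\xi+\eta P_\varepsilon\in\Pi$ for all $\varepsilon\in(0,1]$. Consequently
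$$
G_\varepsilon=g+H_\xi+\eta\,\varepsilon^9F(X/\varepsilon,\,y_1/\varepsilon^5)
$$
has the form $g+\lambda^\top h$ with $\lambda\ge0$. It is non-negative on $\Omega$ by (1) and Lemma 2.2. Hence $f_\varepsilon=\eta^{-1}\varepsilon^{-9}G_\varepsilon$ is a sum of squares of elements of $V$.

**[Passing to the limit].** At the point $(\xi+\varepsilon a,\varepsilon^5b,0,\dots,0)$, the right side of (1) is $O(\varepsilon^{10})$. So the value of $f_\varepsilon$ there is $F(a,b)+O(\varepsilon)$. By Lemma 2.3, $F$ is a sum of squares of fractional polynomials. This contradicts Lemma 2.2. ∎

**Theorem 3.4 (Necessity of piecewise convexity).** *Let $m\ge2$, let $\Omega\subset\mathbb R^m$ be compact and convex with non-empty interior, and let $g$ be continuous on $\Omega$. Suppose (P) has an exact SDP for every finite list of SOS-convex constraints of degree at most ten. Then:*

(a) *The loss $g$ is semi-algebraic. There is a non-zero polynomial $Z$ such that $g$ is analytic, with $\nabla^2g\succeq0$, on each of the finitely many components of $\operatorname{int}\Omega\setminus\{Z=0\}$.*

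(b) *If $g$ is continuously differentiable on $\operatorname{int}\Omega$, then $g$ is convex on $\Omega$.*

*Proof.* By Lemma 3.2, $\Omega$ and $g$ are semi-algebraic. So $g$ is analytic on $\operatorname{int}\Omega$ outside the zero set of a non-zero polynomial $Z$. Theorem 3.3 now gives (a).

For (b), take $u,v\in\operatorname{int}\Omega$ with $Z(u)\ne0$. The segment $[u,v]$ meets $\{Z=0\}$ in finitely many points. The derivative of $g$ along the segment is continuous, and it is non-decreasing between these points. So $g$ is convex on $[u,v]$. Such pairs $(u,v)$ are dense in $\Omega\times\Omega$, and $g$ is continuous. ∎

The hypothesis $m\ge2$ is sharp. For $m=1$, Proposition 2.1(c) shows that every continuous semi-algebraic loss is SDP-exact.

## 4 Exact SDPs beyond Finite Minima of Convex Functions

Proposition 3.1 and Theorem 3.4 suggest that every SDP-exact loss might be a finite minimum of convex functions. We now show that this is false.

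For $z=(v,\tau)\in\mathbb R^3\times\mathbb R$, define the quartic
$$
q_z(t)=t^4-4v_1t^3+v_2t^2+v_3t+\tau .
$$
Let $T=[0,\tfrac12]$. For $t\in T$ we write $s=t/100$, and likewise $s_0=t_0/100$ and $s_\pm=t_\pm/100$. Consider the following conditions on $z$, each required for all $t\in T$:
$$
\begin{aligned}
q_z(t)&\ge0, &&\text{(B)}\\
q_z(t)&\ge s^2\big(15s^2-q_z''(t)\big), &&\text{(N)}\\
q_z(t)&\ge s^2\big(s^2-(v_1-t)^2\big), &&\text{(U)}\\
q_z(t)&\ge s^8\big(s^3\pm(v_1-t)\big). &&(\mathrm C_\pm)
\end{aligned}
$$
Define
$$
D=\{z:\text{(B), (N)}\},\qquad U=\{z\in D:\text{(U)}\},\qquad C_\pm=\{z:\text{(B)},\ (\mathrm C_\pm)\},
$$
and put $E=U\cup C_+\cup C_-$.

The sets $D$ and $C_\pm$ are projected spectrahedra by Proposition 2.1. Every inequality above bounds $\tau$ from below by a polynomial in $(v,t)$, and $T$ is compact. Hence $U$, $C_+$ and $C_-$ are epigraphs of continuous semi-algebraic functions on $\mathbb R^3$. Let $g_*$ be the minimum of these three functions, so that $E$ is the epigraph of $g_*$. For $m>3$ we regard $g_*$ as a function of the first three coordinates.

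**Theorem 4.1 (An SDP-exact loss that is not a finite minimum).** *Let $m\ge3$.*

(a) *On no neighbourhood of the origin is $g_*$ the minimum of finitely many convex functions, even if these may take the value $+\infty$.*

(b) *The loss $g_*$ is SDP-exact on every compact projected spectrahedron $\Omega\subset\mathbb R^m$.*

(c) *For every such $\Omega$, every SOS-convex list $h$ and every feasible $\gamma$, problem (P) with loss $g_*$ has an optimal measure with at most four atoms.*

The proof rests on the fact that the set $D\setminus E$ is very thin in the $v_1$-direction. Call $t\in T\setminus\{0\}$ a *near-root* of $z$ if $q_z(t)\le4s^8$.

**Lemma 4.2 (Thinness of $D\setminus E$).** *Let $z\in D\setminus E$. Then $q_z(t)\le s^8$ for some $t\in T\setminus\{0\}$, and every near-root $t$ of $z$ satisfies $|v_1-t|\le7s^3$.*

*Proof.* Write $q=q_z$. Condition (U) fails at some $t_0$. Together with (B), this gives
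$$
t_0>0,\qquad |v_1-t_0|<s_0,\qquad q(t_0)<s_0^4 .
$$
By (N), $q''(t_0)>14s_0^2$. Since $q''(t)-12(t-v_1)^2$ is constant, $q''>2s_0^2$ on $\mathbb R$. For $t,t'\in T$ with midpoint $\bar t$ and $\delta=|t-t'|/2$, Taylor's formula and (B) give
$$
q(t)+q(t')=2q(\bar t)+q''(\bar t)\delta^2+2\delta^4\ge2s_0^2\delta^2+2\delta^4. \tag{2}
$$

Let $t$ be a near-root and take $t'=t_0$ in (2). Then $2\delta^4\le4s^8+s_0^4\le2\max\{s,s_0\}^4$. Thus $|s-s_0|\le\max\{s,s_0\}/50$, so $s$ and $s_0$ differ by a factor less than $1.03$.

For two near-roots $t,t'$, inequality (2) now gives $2s_0^2\delta^2\le8(1.03\,s_0)^8$. Hence
$$
|t-t'|\le5s_0^3. \tag{3}
$$

The conditions $(\mathrm C_\pm)$ fail at some points $t_\pm$. By (B), $t_\pm>0$ and
$$
t_+-s_+^3<v_1<t_-+s_-^3. \tag{4}
$$
Since $0<v_1<0.51$, we have $s^3+|v_1-t|\le1$ on $T$. Therefore $q(t_\pm)\le s_\pm^8$. This proves the first claim and shows that $t_\pm$ are near-roots. By (3) and (4), every near-root $t$ satisfies
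$$
|v_1-t|\le(5+1.03^3)\,s_0^3\le7s^3 .\qquad\blacksquare
$$

**Proposition 4.3 (Exact convexification under any side constraints).** *Let $K\subset\mathbb R^4\times\mathbb R^n$ be a projected spectrahedron, and write $K_A=K\cap(A\times\mathbb R^n)$ for $A\subset\mathbb R^4$. Then $\operatorname{conv}K_E$ is a projected spectrahedron. Each of its points is a convex combination of at most four points of $K_E$.*

*Proof.* For points $w,w',w''$ of $K$, let $z,z',z''$ denote their $\mathbb R^4$-components and $v_1,v_1',v_1''$ their first coordinates.

**[The relaxation].** Let $R$ be the set of points $w=\theta w'+(1-\theta)w''$ such that
$$
w',w''\in K_D,\qquad |v_1|\le1,\qquad\theta=\frac{2+v_1}4,
$$
and such that $\sigma:=4\theta v_1'-2v_1$ satisfies
$$
q_z(t)\ge s^2\big(s^2-\sigma+2tv_1-t^2\big)\qquad\text{for all }t\in T. \tag{5}
$$
Note that $\theta\in[\frac14,\frac34]$. Take $\theta(1,w')$ and $(1-\theta)(1,w'')$ as variables, each in the conic hull of $\{1\}\times K_D$. Then $w$, $\theta$ and $\sigma$ are linear in these variables. So $R$ is a projected spectrahedron by Proposition 2.1.

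**[Covering $K_E$].** If $w\in K_U$ and $|v_1|\le1$, take $w'=w''=w$. Then $\sigma=v_1^2$ and (5) becomes (U), so $w\in R$. If $v_1\ge1$, then (B) implies $(\mathrm C_-)$. If $v_1\le-1$, then (B) implies $(\mathrm C_+)$. Hence
$$
K_E\subset R\cup K_{C_+}\cup K_{C_-}.
$$

**[Splitting points of $R$].** Let $w\in R$. Then $w\in K_D$ by convexity. We claim that either $w\in K_E$, or both $w'$ and $w''$ lie in $K_E$.

Suppose $z\notin E$. By Lemma 4.2, there is $t\in T\setminus\{0\}$ with $q_z(t)\le s^8$ and $|v_1-t|\le7s^3$. Put $\Delta=\sigma-v_1^2$. By (5),
$$
\Delta\ge s^2-(v_1-t)^2-s^6\ge s^2-50s^6\ge s^2/2 .
$$
The definitions of $\sigma$ and $\theta$ give
$$
v_1'=v_1+\frac{\Delta}{2+v_1},\qquad v_1''=v_1-\frac{\Delta}{2-v_1}.
$$
Both differ from $v_1$ by at least $s^2/6$, which exceeds $14s^3$ because $s\le1/200$. So $|v_1'-t|>7s^3$ and $|v_1''-t|>7s^3$.

On the other hand, $q_z(t)=\theta q_{z'}(t)+(1-\theta)q_{z''}(t)$. Both values on the right are non-negative and both weights are at least $1/4$. So $t$ is a near-root of $z'$ and of $z''$. By Lemma 4.2, neither point lies in $D\setminus E$. Both lie in $D$, so the claim follows.

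We conclude that $\operatorname{conv}K_E=\operatorname{conv}(R\cup K_{C_+}\cup K_{C_-})$, which is a projected spectrahedron. A point of this hull needs at most one point from each of the three convex sets. The point from $R$ needs at most two points of $K_E$. ∎

*Proof of Theorem 4.1.* **[Exactness and atoms].** Apply Proposition 4.3 to
$$
K=\{(v,\tau,\gamma):v\in\Omega,\ \tau\in\mathbb R,\ h(v)\le\gamma\},
$$
with $(v_1,v_2,v_3,\tau)$ as the $\mathbb R^4$-component. The projection of $\operatorname{conv}K_E$ to $(\gamma,\tau)$ is $M(g_*,h,\Omega)$, which proves (b).

For feasible $\gamma$, the point $(\gamma,\min(\mathrm P))$ lies in this closed set. So it is the projection of a convex combination of at most four points of $K_E$. Their $v$-components, with the same weights, form an optimal measure. This proves (c).

**[Points of $E$].** For (a) it suffices to take $m=3$. For $0<2b\le a\le\frac12$, define $z(a,b)$ by
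$$
q_{z(a,b)}(t)=(t-a)^2(t-b)^2 .
$$
We show that $z(a,b)\in U$. Here $v_1=(a+b)/2$. Put $d=(a-b)/2$ and $y=t-v_1$. Then $v_1\le3d$, and
$$
q=(y^2-d^2)^2,\qquad q''=12y^2-4d^2,\qquad s\le(|y|+3d)/100 .
$$
If $y^2\ge d^2/2$, then $s\le|y|/10$ and $q''\ge4y^2$, so the right sides of (N) and (U) are non-positive. If $y^2<d^2/2$, then $s\le d/25$ and $q\ge d^4/4$, while both right sides are at most $s^2(15s^2+4d^2)\le d^4/125$. In both cases (B), (N) and (U) hold.

**[No finite convex cover].** Suppose (a) fails. Then, over a small ball around the origin, $E$ is a finite union of convex sets. For large $i_0$, these sets cover all points $z(2^{-i},2^{-j})$ with $i_0\le i<j$. Colour each pair $(i,j)$ by a set containing its point. By Ramsey's theorem, some pairs $(i,j)$ and $(j,k)$ have the same colour.

Put $a=2^{-i}$, $b=2^{-j}$ and $c=2^{-k}$. The segment from $z(a,b)$ to $z(b,c)$ then lies in $E$. Along it, $q_z(b)=0$, and $v_1$ passes from $(a+b)/2>b$ to $(b+c)/2<b$. The point with $v_1=b$ violates (U), $(\mathrm C_+)$ and $(\mathrm C_-)$ at $t=b$. So it is not in $E$, a contradiction. ∎

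## 5 Applications to Piecewise Quadratic Losses, Portfolio Losses and Variance Bounds

Throughout this section, $m\ge2$ and $\Omega\subset\mathbb R^m$ is a compact projected spectrahedron with non-empty interior.

**Piecewise linear-quadratic losses.** The outlook of [11] singles out the functions of [14, Definition 10.20] as a model for extensions. Let $g$ be continuous on $\Omega$. Suppose that polyhedra $P_1,\dots,P_r$ cover $\Omega$, that each $P_k\cap\Omega$ has non-empty interior, and that $g$ agrees on $P_k\cap\Omega$ with a polynomial $g_k$ of degree at most two.

**Proposition 5.1.** *For such $g$, the following statements are equivalent.*

(i) *The loss $g$ is SDP-exact on $\Omega$.*

(ii) *Every $g_k$ is convex.*

(iii) *On $\Omega$, the loss $g$ agrees with a piecewise SOS-convex function.*

*Proof.* Theorem 3.3 gives (i) ⇒ (ii), and Proposition 3.1 gives (iii) ⇒ (i).

Assume (ii). Write $P_k=\{v:\ell_{ki}(v)\le0\text{ for all }i\}$ with non-constant affine functions $\ell_{ki}$, and put $e_k=\max\{0,\max_i\ell_{ki}\}$. Choose $u_k\in\Omega$ and $c>0$ with $\ell_{ki}(u_k)\le-c$ for all $k,i$. For $v\in\Omega$, the point $(cv+e_k(v)u_k)/(c+e_k(v))$ lies in $P_k\cap\Omega$. Its distance from $v$ is at most $e_k(v)\operatorname{diam}(\Omega)/c$.

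The function $g-g_k$ is Lipschitz on $\Omega$ and vanishes on $P_k\cap\Omega$. So, for large $C$, we have $g\le g_k+Ce_k$ on $\Omega$, with equality on $P_k\cap\Omega$. Hence $g=\min_k(g_k+Ce_k)$, and each $g_k+Ce_k$ is a maximum of convex quadratics. ∎

**Losses of a portfolio return.** Let $g(v)=u(a^\top v)$, where $a\ne0$ and $u$ is continuous on the interval $I=\{a^\top v:v\in\Omega\}$.

**Proposition 5.2.** *This loss is SDP-exact on $\Omega$ if and only if $u$ is semi-algebraic and $I$ is a finite union of closed intervals on each of which $u$ is convex.*

*Proof.* If $g$ is SDP-exact, then $u$ is semi-algebraic by Lemma 3.2. So $u$ is analytic outside a finite set, and there $u''\ge0$ by Theorem 3.3. Conversely, the epigraph of each convex piece of $u$ is a projected spectrahedron by Proposition 2.1(c). Hence Proposition 3.1 applies. ∎

For example, suppose $0\in\operatorname{int}I$. The capped penalty $\min\{|x|,\frac12\}$ gives an SDP-exact loss. The minimax concave penalty, equal to $|x|-x^2/2$ for $|x|\le1$ and to $\frac12$ otherwise, does not.

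**Variance bounds.** The set $M(g,h,\Omega)$ treats the loss and the constraints alike, so Theorem 3.3 also restricts the constraints.

**Proposition 5.3.** *Let $p$ be a polynomial that is not convex on $\Omega$. There is a finite list $h$ of SOS-convex polynomials of degree at most ten such that the feasible bounds $(\gamma,\gamma_0)$ for*
$$
\mu\in\mathcal P_\Omega,\qquad\mathbb E_\mu[h]\le\gamma,\qquad\mathbb E_\mu[p]\le\gamma_0
$$
*do not form a projected spectrahedron.*

*Proof.* This set is $M(p,h,\Omega)$, and $\nabla^2p$ has a negative eigenvalue at some interior point of $\Omega$. Apply Theorem 3.3. ∎

Take $p=-v_1^2$. Then a single lower bound on the second moment of one coordinate cannot, in general, be added to the model of [11] while keeping an exact SDP. This holds even when the loss is zero.

## 6 Conclusion and Outlook

On convex bodies of dimension at least two, a continuous loss admits exact SDPs for all SOS-convex constraints only if it is semi-algebraic and piecewise locally convex. So the convexity of the pieces in [11] cannot be removed. The finite minimum can be removed for some losses, from dimension three on.

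We have not characterized all SDP-exact losses. The necessary condition of Theorem 3.4 is not sufficient in high dimension, because convex semi-algebraic sets need not be projected spectrahedra [15]. We also do not know whether a loss as in Theorem 4.1 exists in the plane.

The least degree for which Theorem 3.3 holds is also open. It exceeds two, since quadratic data on a ball have exact SDPs by the S-lemma, and we have shown that it is at most ten.

## Appendix A. Two Facts on Semi-Algebraic Functions

The first fact is the semi-algebraic form of the factorization theorem of [8]; see [15, Theorem 3.4]. We follow the proof of [6, Theorem 7].

**Lemma A.1.** *Let $M$ be a projected spectrahedron, and let $\phi:\Omega\to M$ be a semi-algebraic map. There is a finite-dimensional space $V$ of semi-algebraic functions on $\Omega$ such that $\ell\circ\phi$ is a sum of squares of elements of $V$ for every affine function $\ell$ that is non-negative on $M$.*

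*Proof.* Write $M=\pi(\{w:A(w)\succeq0\})$ with $\pi$ and $A$ affine. Restrict to the affine hull of the feasible set and remove the common kernel of the matrices $A(w)$. The inequality is then strictly feasible.

Choose a semi-algebraic map $w(v)$ with $A(w(v))\succeq0$ and $\pi(w(v))=\phi(v)$. By SDP duality, $\ell(\pi(w))=\operatorname{tr}(BA(w))+c$ for some $B\succeq0$ and $c\ge0$. Hence
$$
\ell(\phi(v))=\|B^{1/2}A(w(v))^{1/2}\|_F^2+c .
$$
Let $V$ be spanned by $1$ and the entries of $A(w(v))^{1/2}$. ∎

The second fact is the classical Puiseux expansion with a parameter.

**Lemma A.2.** *Let $\varphi$ be semi-algebraic on $I\times(0,\delta)$. For all but finitely many $\xi\in I$, there are integers $N\ge1$ and $k\ge0$ such that $w^k\varphi(x,w^N)$, defined for small $w>0$, extends analytically to a neighbourhood of $(x,w)=(\xi,0)$.*

*Proof.* There are polynomials $P(x,y,t)$ and $Z(x,y)\not\equiv0$ with the following properties. Where $Z\ne0$, the function $\varphi$ is continuous and $P(x,y,\varphi)=0$. Moreover, $Z$ is divisible by the leading coefficient $c(x,y)$ and by the discriminant of $P$ with respect to $t$.

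Write $Z=y^eZ_1$ with $Z_1(x,0)\not\equiv0$, and take $\xi$ with $Z_1(\xi,0)\ne0$. Over a small complex bidisc around $(\xi,0)$ with $\{y=0\}$ removed, the roots of $P$ form a finite unramified covering. The base has fundamental group $\mathbb Z$, so a substitution $y=w^N$ makes all roots single-valued.

The product of $c$ with each root is bounded, so it extends holomorphically across $w=0$. On the bidisc, $c$ is a power of $y$ times a unit. Finally, by continuity, $\varphi(x,w^N)$ coincides with one root for real $x$ near $\xi$ and small $w>0$. ∎

## References

[1] J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[2] M. Bodirsky, M. Kummer and A. Thom. Spectrahedral shadows and completely positive maps on real closed fields. arXiv:2206.06312.

[3] J. Cibulka, M. Korbelář, J. Kynčl, V. Mészáros, R. Stolař and P. Valtr. On three measures of non-convexity. arXiv:1410.0407.

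[4] E. Delage and Y. Ye. Distributionally robust optimization under moment uncertainty with application to data-driven problems. *Oper. Res.* 58, 2010.

[5] N. D. Dizon, Q. Y. Huang, T. D. Chuong, G. Li and V. Jeyakumar. Convergent lifted Lasserre hierarchy of SDPs for minimizing expectation of piecewise polynomial loss over Wasserstein balls. arXiv:2602.20660.

[6] H. Fawzi. The set of separable states has no finite semidefinite representation except in dimension 3×2. arXiv:1905.02575.

[7] H. Fawzi, J. Gouveia, P. A. Parrilo, J. Saunderson and R. R. Thomas. Lifting for simplicity: concise descriptions of convex sets. arXiv:2002.09788.

[8] J. Gouveia, P. A. Parrilo and R. R. Thomas. Lifts of convex sets and cone factorizations. *Math. Oper. Res.* 38, 2013.

[9] S. Han, M. Tao, U. Topcu, H. Owhadi and R. M. Murray. Convex optimal uncertainty quantification. *SIAM J. Optim.* 25, 2015.

[10] J. W. Helton and J. Nie. Semidefinite representation of convex sets. *Math. Program.* 122, 2010.

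[11] Q. Y. Huang, V. Jeyakumar and G. Li. Piecewise SOS-convex moment optimization and applications via exact semi-definite programs. *EURO J. Comput. Optim.*, 100094, 2024. arXiv:2402.07064.

[12] M. Kojman, M. A. Perles and S. Shelah. Sets in a Euclidean space which are not a countable union of convex subsets. *Israel J. Math.* 70, 1990.

[13] L. Lovász and A. Schrijver. Cones of matrices and set-functions and 0–1 optimization. *SIAM J. Optim.* 1, 1991.

[14] R. T. Rockafellar and R. J.-B. Wets. *Variational Analysis*. Springer, 1998.

[15] C. Scheiderer. Spectrahedral shadows. *SIAM J. Appl. Algebra Geom.* 2, 2018. arXiv:1612.07048.

[16] C. Scheiderer. Semidefinite representation for convex hulls of real algebraic curves. *SIAM J. Appl. Algebra Geom.* 2, 2018. arXiv:1208.3865.

[17] C. Scheiderer. Second-order cone representation for convex sets in the plane. arXiv:2004.04196.
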